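# Noisy Comparison Search on Approximately Ridge Objectives: The Price of Gradient Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy-Comparison Random Search (NCRS) reaches expected gradient norm $\varepsilon$ on an $L$-smooth objective with initial gap $\Delta$ after $O(kT/p^2)$ comparisons of advantage $p$, where $T=L\Delta/\varepsilon^2$. The guarantee requires every gradient to lie in one $k$-dimensional subspace of $\mathbb R^d$. We ask how far it extends when gradients may have a component of norm $\tau$ outside that subspace. Throughout, $T$ exceeds a universal constant $C$.

For $\tau\le\varepsilon/12$ and $k\ge C\log^2(T/p)$, we prove that the minimax number of comparisons is $\Theta\big((kT+d\tau^2/\varepsilon^2)/p^2\big)$. For $\tau\ge C\varepsilon$ and $d\ge C\log^2(T/p)$, every algorithm needs $\Omega(d\,T^{1-C\varepsilon/\tau}/p^2)$ comparisons. The ambient dimension thus changes from an additive cost to a multiplicative one within a constant factor of $\tau=\varepsilon$.

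The upper bound is attained by a mirrored variant of NCRS, which we analyze through the entropy of its iterates. NCRS itself, with nonincreasing step sizes, can lose its intrinsic rate already at leakage $\tilde O(\varepsilon/\sqrt d)$.

## 1. Introduction

We consider the search for a point with small gradient when a smooth nonconvex function $f:\mathbb R^d\to\mathbb R$ can be accessed only through noisy pairwise comparisons. In applications such as fine-tuning from preferences, $d$ is so large that paying $d$ comparisons for each descent step is out of the question.

El Bakkali El Kadi et al. (2026) showed that this cost can be avoided for ridge objectives $f(x)=g(Ax)$ with $\operatorname{rank}A=k$. Their method, NCRS, proposes $\theta^t+\alpha_ts_t$ with $s_t\sim\mathcal N(0,I_d)$ and moves there if the oracle prefers it to $\theta^t$. Its complexity depends on $k$ and not on $d$. Among the limitations of this result, they note that real objectives may have ridge structure only approximately.

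Even a small deviation threatens the guarantee. A Gaussian step travels a distance of about $\alpha\sqrt d$ in the inactive directions. A slope $\tau$ in those directions can cost $\tau\alpha\sqrt d$, whereas the comparison gains about $\alpha\varepsilon$. A step-by-step analysis therefore breaks down at $\tau\approx\varepsilon/\sqrt d$. Assumptions on the Hessian trace or effective rank (Malladi et al., 2023; Peng et al., 2026) do not cover this situation, because the trace can be of order $dL$ for every $\tau>0$.

The closest lower bounds concern stronger oracles and have no leakage parameter. Xia and Yuan (2026) prove that $L_0$-Lipschitz objectives require $\Omega(dB/\varepsilon^2)$ exact function values, where $B=\min\{L\Delta,L_0^2\}$, provided $\varepsilon^2\lesssim B$ and $d\gtrsim(B/\varepsilon^2)\log(2+B/\varepsilon^2)$. Zhou et al. (2026) prove that $\Omega(L\Delta/\varepsilon^2)$ first-order queries are necessary from dimension seven onward. Neither result shows a dependence on $d$ when the leakage is smaller than the target accuracy.

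**Table 1.** Query bounds, with $T=L\Delta/\varepsilon^2$ at least a universal constant.

| Result | Setting | Bound |
|---|---|---|
| El Bakkali El Kadi et al. | $\tau=0$ | $O(kT/p^2)$ |
| From Xia and Yuan | exact values, $k\gtrsim T\log T$ | $\Omega(kT)$ |
| From Xia and Yuan | exact values, $\varepsilon\lesssim\tau\le\sqrt{L\Delta}$, large $d$ | $\Omega(d\tau^2/\varepsilon^2)$ |
| **Theorem 2.1** | $\tau\le\varepsilon$ | $\Omega(d\tau^2/(p^2\varepsilon^2))$ |
| **Theorem 2.4(a)** | $k\gtrsim\log^2(T/p)$ | $\Omega(kT/p^2)$ |
| **Theorem 2.4(b)** | $\tau\ge C\varepsilon$, $d\gtrsim\log^2(T/p)$ | $\Omega(dT^{1-C\varepsilon/\tau}/p^2)$ |
| **Theorem 3.5** | $\tau\le\varepsilon/12$ | $O((kT+d\tau^2/\varepsilon^2)/p^2)$ |

### 1.1 Approximate Intrinsic Dimension via a Leakage Bound

Fix $L,\Delta>0$, $\tau\ge0$ and $1\le k\le d$. Let $\mathcal F(d,k,\tau)$ be the set of $L$-smooth functions $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le\Delta$ for which some orthogonal projector $P$ of rank $k$ satisfies
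$$
\|(I-P)\nabla f(x)\|\le\tau\qquad\text{for all }x\in\mathbb R^d.
$$
We call $\tau$ the *leakage* and write $Q=I-P$. The algorithm does not know $P$.

The case $\tau=0$ is exactly the ridge model. The leakage condition holds for $g(Ax)+\eta(x)$ whenever $\|\nabla\eta\|\le\tau$. It also allows the $k$-dimensional landscape to change as $Qx$ varies. It is a uniform version of the mean-square condition used for active subspaces (Constantine et al., 2014).

### 1.2 Comparison Oracle and Minimax Complexity

We use the uniform-margin model.

**Assumption 1.1.** There is $p\in(0,\frac12]$ such that, whenever $f(x)\ne f(y)$, the answer $R(x,y)\in\{\pm1\}$ equals $\operatorname{sign}(f(x)-f(y))$ with probability at least $\frac12+p$, conditionally on the past.

Let $n^\star$ be the least $n$ for which some randomized algorithm makes at most $n$ comparisons and returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$, for every $f\in\mathcal F(d,k,\tau)$ and every such oracle. Queries and outputs are unrestricted, and all numerical parameters may be known.

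The lower bounds of Section 2 use the *flip oracle*. It breaks ties as $+1$ and then flips the true sign independently with probability $\frac12-p$. Norms are Euclidean, logarithms are natural, and $c,C$ denote positive universal constants.

### 1.3 Our Contributions

Assume $T\ge C$.

**(1) The minimax rate under small leakage.** If $\tau\le\varepsilon/12$ and $k\ge C\log^2(T/p)$, then
$$
n^\star=\Theta\!\left(\frac{kL\Delta+d\tau^2}{p^2\varepsilon^2}\right).
$$
In this regime the intrinsic rate survives exactly when $\tau=O(\sqrt{kL\Delta/d})$. The upper bound and the necessity of the term $d\tau^2$ hold for every $k\ge1$.

**(2) A jump when the leakage exceeds the accuracy.** If $\tau\ge C\varepsilon$ and $d\ge C\log^2(T/p)$, then $n^\star\ge c\,dT^{1-C\varepsilon/\tau}/p^2$ for every $k$. Multiplying $\tau$ by a universal constant therefore raises $p^2n^\star$ from $O(kT+d)$ to $\Omega(dT^{0.99})$. Once $\tau\ge C\varepsilon\log T$, we get $n^\star=\Theta(dT/p^2)$, the rate for objectives with no structure.

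**(3) A separation between NCRS and mirrored search.** For $d\ge C\log T$, we give a convex example with $k=1$ and $\tau=\tilde O(\varepsilon/\sqrt d)$. On it, NCRS with exact comparisons and any nonincreasing step sizes needs $\tilde\Omega(dT)$ iterations. Mirrored search needs $O(T+\log d)$.

## 2. Leaking Objectives: Lower Bounds for All Algorithms

### 2.1 Small Leakage: A Hidden Cone

Consider a function that decreases with slope of order $\varepsilon$ along a hidden unit vector $v$ and increases with slope $\tau$ in $\|x\|$. It reaches its floor only where the correlation with $v$ is at least of order $\tau/\varepsilon$. Locating this cone requires of order $d\tau^2/\varepsilon^2$ bits. The next theorem also allows a constraint on the norm of the output, which is removed by taking $D=\infty$.

**Theorem 2.1.** *Let $T\ge144$, $0\le\tau\le\varepsilon$ and $D\in(0,\infty]$. Suppose an algorithm makes at most $n$ calls to the flip oracle and guarantees $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ and $\mathbb E\|\hat x\|\le D$ for every convex $f\in\mathcal F(d,k,\tau)$. Then*
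$$
n\ \ge\ 10^{-4}\,\frac{d}{p^2\varepsilon^2}\Big(\tau+\frac{\Delta}{32D}\Big)^2 .
$$

**Remark 2.2.** The theorem also says something about exact ridge functions. Any method that achieves the NCRS budget $O(kT/p^2)$ must, on some instance, return a point at expected distance $\Omega(\sqrt{d\Delta/(kL)})$ from its initialization.

### 2.2 Large Leakage: A Maze with Bounded Slope

Every $L$-smooth, $\tau$-Lipschitz function with gap at most $\Delta$ belongs to $\mathcal F(d,k,\tau)$. We therefore need a long hidden descent whose largest slope is only a constant multiple of $\varepsilon$. The chain of Carmon et al. (2020) is unsuitable, since its Lipschitz constant grows like $\varepsilon\sqrt T$.

**Proposition 2.3.** *There are universal constants $K,C_0\ge1$ with the following property. Let $G\ge1$, and let $h\ge1$ and $\bar d\ge C_0h(h+\log(1/p))$ be integers. There is a random function $F:\mathbb R^{\bar d}\to\mathbb R$ such that:*

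1. *$F$ is $K$-smooth and $KG$-Lipschitz, and $F(0)-\inf F\le K(2+1/G)^h$.*
2. *Every algorithm making at most $2^h\bar d/(2000p^2)$ calls to the flip oracle has $\Pr(\|\nabla F(\hat x)\|\ge1)\ge3/4$.*

The construction is a binary tree of switches. Nested plateaus also appear in Zhou et al. (2026), and Xia and Yuan (2026) also reserve a large block of coordinates to make each stage expensive. The additional feature here is a Lipschitz constant independent of the depth $h$. A switch contributes slope only to the extent that it turns off the subtree below it.

Rescaling gives the following result.

**Theorem 2.4.** *There are universal $c,C>0$ such that, for $T\ge C$:*

*(a) If $k\ge C\log^2(T/p)$, then $n^\star\ge c\,kT/p^2$ for every $\tau\ge0$.*

*(b) If $d\ge C\log^2(T/p)$ and $\tau\ge C\varepsilon$, then $n^\star\ge c\,d\,T^{1-C\varepsilon/\tau}/p^2$ for every $k$.*

## 3. Small Leakage: Analysis of Mirrored Search

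### 3.1 The Improve-or-Stay Rule Loses the Intrinsic Rate

Methods that accept only improvements are known to struggle on sharp or curved ridges (Oyman et al., 1998). The next result shows how little leakage is needed to cause this.

**Proposition 3.1.** *Let $T\ge144$, $d\ge C\log T$, $\lambda=\sqrt{2\log(dT)}$ and $\tau\ge8\varepsilon\lambda/\sqrt d$. There is a convex $f\in\mathcal F(d,1,\tau)$ with the following property. NCRS, started at $0$ with exact comparisons and any deterministic nonincreasing step sizes, has*
$$
\frac1n\sum_{t=1}^n\mathbb E\|\nabla f(\theta^t)\|>\varepsilon\qquad\text{for all }n\le\frac{dT}{600\lambda}.
$$

### 3.2 Convergence Analysis of Mirrored Search

**Algorithm.** We remove the option of staying: two opposite proposals are compared, and the iterate moves to the winner. This update is known as mirrored sampling in evolution strategies (Brockhoff et al., 2010), and it is close to the dueling update of Saha et al. (2021). Our contribution is its analysis under leakage.

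> **Algorithm 1: Mirrored search**
>
> **Input:** step size $\alpha$ and number of iterations $M$. Let $N$ be the least odd integer with $N\ge1/p^2$.
>
> 1. Draw $\theta^1\sim\mathcal N(0,\alpha^2I_d)$.
> 2. For $t=1,\dots,M$:
>    - Draw $s_t\sim\mathcal N(0,I_d)$ and set $y^t=\theta^t+\alpha s_t$.
>    - Let $\sigma_t$ be the majority of $N$ answers $R(\theta^t-\alpha s_t,\theta^t+\alpha s_t)$.
>    - Set $\theta^{t+1}=\theta^t+\alpha\sigma_ts_t$.
> 3. Return $\hat x=y^t$ for a uniformly random $t\in\{1,\dots,M\}$.

**Notation and decomposition.** Let $\mathsf H$ denote differential entropy, and define
$$
I_t=\mathsf H(y^t)-\mathsf H(\theta^t),\qquad O_t=\tfrac12\big(f(\theta^t+\alpha s_t)-f(\theta^t-\alpha s_t)\big).
$$
By the symmetry of $s_t$,
$$
\mathbb E[f(\theta^{t+1})-f(\theta^t)]=\underbrace{\mathbb E[f(y^t)-f(\theta^t)]}_{\text{cost of a blind step}}+\underbrace{\mathbb E[\sigma_tO_t]}_{\text{effect of the vote}}.\tag{1}
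$$

In the next three lemmas, $f\in\mathcal F(d,k,\tau)$ and Assumption 1.1 holds. The first says that the inactive directions make a blind step expensive only if that step raises the entropy substantially. It rests on the known control of the speed of heat flow by Fisher information (see Otto and Villani, 2000).

**Lemma 3.2.** $\ \mathbb E[f(y^t)-f(\theta^t)]\le\frac12Lk\alpha^2+\tau\alpha\sqrt{I_t/2}$.

The two proposals are about $2\alpha\sqrt d$ apart, yet their comparison detects the gradient with an error that does not involve $d$.

**Lemma 3.3.** $\ \mathbb E[\sigma_tO_t]\le-\frac\alpha2\big(\mathbb E\|\nabla f(y^t)\|-\tau\big)+\frac32Lk\alpha^2$.

Finally, choosing between two mirror images cannot undo a large gain in entropy. Since the total entropy grows slowly, few steps can be expensive.

**Lemma 3.4.** *For all $M\ge1$,*
$$
\sum_{t=1}^M\sqrt{I_t/2}\le4\sqrt{Md}+5M\qquad\text{and}\qquad\mathbb E\|\hat x\|^2\le3\alpha^2M(M+d).
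$$

Inserting these bounds in (1) and summing gives the rate.

**Theorem 3.5.** *Let $f\in\mathcal F(d,k,\tau)$ and suppose Assumption 1.1 holds. For every $\alpha>0$ and $M\ge1$, Algorithm 1 makes at most $2M/p^2$ comparisons and satisfies*
$$
\mathbb E\|\nabla f(\hat x)\|\le\frac{2\Delta}{\alpha M}+5Lk\alpha+10\tau\sqrt{\frac dM}+11\tau .
$$

**Remark 3.6 (Matching the lower bounds).** For $\tau\le\varepsilon/12$, the choices
$$
M\ge10^6\,\frac{kL\Delta+d\tau^2}{\varepsilon^2},\qquad\alpha=\frac{100\Delta}{\varepsilon M}
$$
make the right side at most $\varepsilon$. With Theorems 2.1 and 2.4(a), this proves contribution (1). With Proposition 3.1 at $\tau=8\varepsilon\lambda/\sqrt d$, it proves (3). Since $\mathcal F(d,k,\tau)\subseteq\mathcal F(d,d,0)$, it also gives the upper bound $O(dT/p^2)$ in (2).

If moreover $D\ge300\Delta/\varepsilon$ and $M\ge10^6d\Delta^2/(\varepsilon D)^2$, Lemma 3.4 gives $\mathbb E\|\hat x\|\le D$. Under the hypotheses of contribution (1), the complexity with this output constraint is therefore
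$$
\Theta\!\left(\frac{kL\Delta+d(\tau+\Delta/D)^2}{p^2\varepsilon^2}\right).
$$

## 4. Limitations and Conclusion

**Limitations.** We do not determine the exact order of $n^\star$ for $\varepsilon/12<\tau<C\varepsilon\log T$. The lower bound $kT/p^2$ requires $k\ge C\log^2(T/p)$. Leakage is measured uniformly over $\mathbb R^d$ and relative to one fixed subspace. Proposition 3.1 does not cover increasing or adaptive step sizes, and we do not treat gap-dependent confidence oracles.

**Conclusion.** Within these ranges, approximate ridge structure is useful down to accuracies comparable to the leakage. Above that level, the ambient dimension contributes an unavoidable additive term, and mirrored search pays no more than that. A sufficiently large constant factor below it, every algorithm pays a cost close to that of an unstructured problem.

## Appendix A. Preliminaries

We use four standard facts.

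**(F1) Spherical caps** (Ball, 1997). If $v$ is uniform on the unit sphere of $\mathbb R^m$, $e$ is a unit vector and $a\ge0$, then $\Pr(\langle v,e\rangle\ge a)\le e^{-ma^2/2}$.

**(F2) Gaussian Poincaré inequality** (Boucheron et al., 2013). If $s$ is standard Gaussian and $\phi$ is locally Lipschitz and square integrable, then $\operatorname{Var}\phi(s)\le\mathbb E\|\nabla\phi(s)\|^2$.

**(F3) Heat flow** (see Dembo et al., 1991). Let $X$ have a bounded density and finite second moment, and let $s$ be an independent standard Gaussian. For $u>0$, let $q_u$ be the density of $X_u=X+\sqrt u\,s$, and let $\mathsf J_u=\mathbb E\|\nabla\log q_u(X_u)\|^2$. Then $\mathsf H(X_u)\ge\mathsf H(X)$, the function $u\mapsto\mathsf J_u$ is nonincreasing, and $\frac{d}{du}\mathsf H(X_u)=\frac12\mathsf J_u$ (de Bruijn's identity). Differentiating the convolution also gives $\mathbb E[s\mid X_u]=-\sqrt u\,\nabla\log q_u(X_u)$.

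**(F4) Huber functions.** Let $\operatorname{Hub}_{a,b}(t)=\int_0^t\min\{au,b\}\,du$. For $t\ge0$ it is at least $bt-b^2/(2a)$ and at least $\frac12\min\{at^2,bt\}$. For a closed convex set $\mathcal K$, the function $\operatorname{Hub}_{a,b}(\operatorname{dist}(\cdot,\mathcal K))$ is a Moreau envelope of $b\operatorname{dist}(\cdot,\mathcal K)$. It is therefore convex, $a$-smooth and $b$-Lipschitz.

The next lemma is a form of Fano's argument.

**Lemma A.1.** *Let $v$ be random and independent of an algorithm's seed. The algorithm receives $n$ bits. Given $v$, the seed and the earlier bits, each bit equals $+1$ with probability in $[\frac12-p,\frac12+p]$. Let $\mathcal E$ be an event that, for every fixed seed and bit string, has probability at most $\eta<1$ over $v$. Then*
$$
\Pr(\mathcal E)\le\frac{4p^2n+\log2}{\log(1/\eta)}\qquad\text{and}\qquad\Pr(\mathcal E)\le\eta+p\sqrt{2n}.
$$

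*Proof.* Compare with the experiment in which the bits are independent fair coins, where $\mathcal E$ has probability at most $\eta$. The conditional KL divergence of each bit from a fair coin is at most its $\chi^2$ divergence, which is at most $4p^2$. By the chain rule, the total divergence is at most $4p^2n$.

The first claim follows from data processing and the bound $\mathrm{kl}(a\|b)\ge a\log(1/b)-\log2$ for Bernoulli laws. The second follows from Pinsker's inequality. ∎

## Appendix B. The Convex Examples

Define $\psi:\mathbb R\to\mathbb R$ by $\psi(0)=0$, with $\psi'=0$ on $(-\infty,-\Delta]$, $\psi'=1$ on $[-\Delta/2,\infty)$, and $\psi'$ affine in between. Then $\psi$ is convex, nondecreasing and $(2/\Delta)$-smooth, and $\psi(u)\ge\max\{u,-\Delta\}$.

### Proof of Theorem 2.1

Draw $v$ uniformly from the unit sphere, and set
$$
\zeta(x)=\operatorname{Hub}_{L/2,\tau}(\|x\|)-5\varepsilon\langle v,x\rangle,\qquad f=\psi\circ\zeta .
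$$
We have $4\varepsilon\le\|\nabla\zeta\|\le6\varepsilon$. The function $f$ is convex, has gap at most $\Delta$, and has smoothness constant at most $72\varepsilon^2/\Delta+L/2\le L$. Its leakage is at most $\tau$ for any $P$ whose range contains $v$.

If $\|\nabla f(x)\|<4\varepsilon$, then $\psi'(\zeta(x))<1$, so $\zeta(x)<-\Delta/2$. By (F4),
$$
5\varepsilon\langle v,x\rangle>\tau\|x\|-\tau^2/L+\Delta/2\ge\tau\|x\|+\Delta/4 .
$$
By Markov's inequality, with probability at least $5/8$ we have both $\|\nabla f(\hat x)\|<4\varepsilon$ and $\|\hat x\|\le8D$. Put $\bar\tau=\tau+\Delta/(32D)$ and $X=d\bar\tau^2/\varepsilon^2$, and assume $X>0$, as otherwise there is nothing to prove. The event
$$
\mathcal E=\Big\{\langle v,\hat x\rangle>\frac{\bar\tau}{5\varepsilon}\|\hat x\|\Big\}
$$
then has probability at least $5/8$.

For fixed $\hat x$, the probability of $\mathcal E$ is at most $e^{-X/50}$ by (F1), and at most $1/2$ by symmetry. The two parts of Lemma A.1 give
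$$
4p^2n+\log2\ge X/80\qquad\text{and}\qquad p^2n\ge1/128 .
$$
The second inequality implies $\log2\le89p^2n$. The first then gives $X\le7440\,p^2n$. ∎

### Proof of Proposition 3.1

Write $x=(x_1,x')$ and take
$$
f(x)=\psi(-2\varepsilon x_1)+\operatorname{Hub}_{L,\tau}(\|x'\|).
$$
This function is convex and belongs to $\mathcal F(d,1,\tau)$. Its gradient has norm at least $2\varepsilon$ wherever $x_1\le\Delta/(4\varepsilon)$.

Consider the event that $s_{t,1}<\lambda$ and $\|s_t'\|\ge\sqrt d/2$ for all $t\le n$, and that $\sum_{t\le n}|s_{t,1}|\le8n$. By Gaussian and $\chi^2$ tail bounds and Markov's inequality, it fails with probability at most $n/(dT)+ne^{-cd}+1/8$. This is at most $1/4$ when $d\ge C\log T$.

Work on this event, and let $\alpha_*=16\varepsilon\lambda/(Ld)$. If $\alpha_t\ge\alpha_*$, then
$$
f(\alpha_ts_t)-f(0)>-2\varepsilon\lambda\alpha_t+\min\{L\alpha_t^2d/8,\ \tau\alpha_t\sqrt d/4\}\ge0 .
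$$
So NCRS stays at $0$ until its step size falls below $\alpha_*$, and all later step sizes are also below $\alpha_*$. The first coordinate of every iterate is therefore at most $8n\alpha_*\le\Delta/(4\varepsilon)$. Hence $\mathbb E\|\nabla f(\theta^t)\|\ge\frac34\cdot2\varepsilon$ for all $t\le n$. ∎

## Appendix C. The Maze with Bounded Slope

Sections C.1–C.3 prove Proposition 2.3.

### C.1 Construction

**Blocks and scales.** Split the $\bar d$ coordinates into blocks $b_0,a_1,b_1,\dots,a_h,b_h$. Each block other than $b_0$ has dimension $m=\lfloor\bar d/(4h)\rfloor$, so $b_0$ has dimension at least $\bar d/2$. The subscript of a block is its *level*. Put
$$
q=2+1/G,\qquad r_\ell=q^{\ell/2}+q^\ell/G,\qquad g_\ell=q^\ell/r_\ell .
$$
Then $r_\ell\ge1$ and $r_{\ell+1}\le3r_\ell$. The sequence $g_\ell$ is nondecreasing, and $\frac12\le g_\ell\le\min\{G,r_\ell\}$.

**The tree.** We define binary trees whose internal vertices, called *nodes*, are labelled by blocks.

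- $\mathcal T_0$ is one node labelled $b_0$, with two leaves.
- $\mathcal T_\ell$ has a root labelled $b_\ell$. Its right child is a leaf. Its left child is a node labelled $a_\ell$, both of whose subtrees are copies of $\mathcal T_{\ell-1}$.

The labels along any path from the root are distinct. Number the $S=3\cdot2^h-2$ nodes of $\mathcal T_h$ from left to right (in-order), so that the root is node $S$. Exactly $2^h$ nodes have level $0$.

Leaves and nodes alternate in this order. Each leaf except the last *points to* the node that follows it. In particular, the last leaf of a copy of $\mathcal T_\ell$ with $\ell<h$ points to a node of level $\ell+1$.

**Hidden centers.** For a node $j$ of level $\ell$, write $r(j)=r_\ell$, and let $x_{(j)}$ be the block of $x$ that labels $j$. Independently for each $j$, draw $z_j$ uniformly from the sphere of radius $6r(j)$ in that block. Define
$$
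\delta_j(x)=\|x_{(j)}-z_j\|,\qquad\mathcal C_j=\{x:\delta_j(x)<3r(j)\}.
$$
If $x\in\mathcal C_j$, the angle between $x_{(j)}$ and $z_j$ is at most $\pi/6$. By (F1), every fixed $x$ satisfies
$$
\Pr(x\in\mathcal C_j)\le e^{-3m/8},\qquad\text{and}\qquad\Pr(x\in\mathcal C_j)\le e^{-3\bar d/16}\ \text{ if $j$ has level }0.\tag{2}
$$

**Leaves.** The last leaf carries the zero function and has *height* $0$. A leaf pointing to $j$, with $r=r(j)$, has height $13r$ and carries the function
$$
x\mapsto\int_{\delta_j(x)}^\infty\min\{u,\,1,\,(13r+1-u)_+\}\,du .
$$
This function takes values in $[0,13r]$ and is $1$-Lipschitz and $1$-smooth. Its gradient has norm $1$ when $1\le\delta_j\le13r$.

**Switches.** Let $\kappa(t)=|\cos(\pi t/2)|$ on $[1,3]$ and $\kappa=0$ elsewhere. Set
$$
\omega=1-\kappa^2,\qquad\beta(t)=2\int_t^\infty\kappa(u)\,du\in[0,3].
$$
The function $\omega$ equals $1$ outside $(1,3)$, decreases on $[1,2]$ and increases on $[2,3]$. It satisfies $\omega(2)=\omega'(2)=0$ and $|\omega'|\le\pi\kappa$.

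Suppose the left and right children of node $j$ carry functions $U$ and $\bar U$ and have heights $B$ and $\bar B$. With $r=r(j)$ and $t=\delta_j(x)/r$, node $j$ has height $B+\bar B+3r$ and carries
$$
V_j=B+\omega(t)Z+r\beta(t),\qquad Z=\begin{cases}U-B,&t\ge2,\\ \bar U,&t<2.\end{cases}\tag{3}
$$
Since $\omega(2)=\omega'(2)=0$, each $V_j$ has a locally Lipschitz gradient. Outside $\mathcal C_j$ we have $V_j=U$.

By induction, every function lies between $0$ and its height. Hence $\omega'(t)Z\le0$. A second induction shows that every $V_j$ is a nonincreasing function of each of $\delta_1,\dots,\delta_S$.

**The objective.** Let $\mathcal K$ be the product, over all blocks, of the origin-centered balls of radius $6r_\ell$, where $\ell$ is the level of the block. Define
$$
w(x)=\operatorname{Hub}_{1,1}(\operatorname{dist}(x,\mathcal K)),\qquad F=w-V_S .
$$

### C.2 Geometry

**Lemma C.1.** *Item 1 of Proposition 2.3 holds for a universal $K$.*

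*Proof.* **Gap.** Let $W_\ell$ be the largest height of a copy of $\mathcal T_\ell$. Then $W_0\le16r_0+13r_1$ and $W_\ell\le2W_{\ell-1}+6r_\ell+13r_{\ell+1}$. Since $2<q\le3$,
$$
W_\ell\le55\sum_{i=0}^\ell2^{\ell-i}r_i\le55\Big(\frac{2^\ell}{1-\sqrt3/2}+\frac{q^{\ell+1}}{G(q-2)}\Big)\le600q^\ell .
$$
Thus $F(0)-\inf F\le600q^h$. Also $|Z|\le600q^\ell$ at every node of level $\ell$.

**Gradient.** Temporarily let the leaves read a separate copy $x'$ of the variables, while the switches read $x$. Restricting to $x'=x$ afterwards multiplies the Lipschitz constant by at most $\sqrt2$ and the smoothness constant by at most $2$. In the enlarged space, $U$ and $\bar U$ do not depend on $y=x_{(j)}$.

We claim that $\|\nabla V_j\|\le K_1g_\ell$ at level $\ell$, where $K_1=2000$. The children satisfy this bound by induction, since $g_\ell$ is nondecreasing and leaves are $1$-Lipschitz. From (3),
$$
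\|\nabla_yV_j\|\le600\pi g_\ell\kappa+2\kappa\le K_1g_\ell\kappa .
$$
The gradient in the remaining variables is $\omega\nabla Z$. Therefore
$$
\|\nabla V_j\|^2\le K_1^2g_\ell^2(\kappa^2+\omega^2)\le K_1^2g_\ell^2 .
$$

**Hessian.** We argue almost everywhere. The $yy$ block of $\nabla^2V_j$ has norm $O(|Z|/r_\ell^2+1/r_\ell)$, which is at most a universal constant $C_1$ because $q^\ell\le r_\ell^2$. The mixed block has norm at most $(\pi\kappa/r_\ell)K_1g_\ell\le\pi K_1\kappa$.

Let $K_2=C_1+\pi K_1$, and suppose the children are $K_2$-smooth. Consider a direction with component $\xi$ in the block $y$ and component $\xi'$ in the other variables. The Hessian form in this direction has absolute value at most
$$
C_1\|\xi\|^2+2\pi K_1\kappa\|\xi\|\|\xi'\|+\omega K_2\|\xi'\|^2\le K_2\|\xi\|^2+K_2(\kappa^2+\omega)\|\xi'\|^2 .
$$
Since $\kappa^2+\omega=1$, the function $V_j$ is $K_2$-smooth.

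Finally, $g_h\le G$, and adding $w$ increases the Lipschitz and smoothness constants by at most $1$. ∎

**Lemma C.2.** *If $x\notin\mathcal C_S$, then $\|\nabla F(x)\|\ge1$.*

*Proof.* Consider a block $y$ of level $\ell$. The component of $\nabla w$ in this block is a nonnegative multiple of $y$, and it vanishes unless $\|y\|>6r_\ell$. By monotonicity, the component of $-\nabla V_S$ is a nonnegative combination of vectors $y-z_j$ with $\|z_j\|=6r_\ell$. Hence $\langle\nabla w,-\nabla V_S\rangle\ge0$, and
$$
\|\nabla F\|\ge\max\{\|\nabla w\|,\|\nabla V_S\|\}.
$$
If $\operatorname{dist}(x,\mathcal K)\ge1$, then $\|\nabla w\|=1$ and we are done. Otherwise $\delta_j(x)\le13r(j)$ for all $j$. For such $x$ we prove the following claim by induction.

*Claim. If the last leaf of a subtree points to $i$ and $\delta_i(x)\ge1$, then the function carried by the root of that subtree has gradient norm at least $1$ at $x$.*

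The claim holds for leaves. Consider a node $j$. If $t\ge2$, then $\delta_j\ge1$, so the claim applies to the left subtree, whose last leaf points to $j$. If $t<2$, it applies to the right subtree, whose last leaf points to $i$. In both cases $\|\nabla Z\|\ge1$.

For $t\le1$ we have $\nabla V_j=\nabla Z$. For $t>1$, let $e=\nabla\delta_j$, which is a unit vector. Then
$$
\nabla V_j=\omega\nabla Z-\gamma e\qquad\text{with }\gamma\ge2\kappa .
$$
The function $Z$ involves only the centers of $j$, of descendants of $j$, and of one ancestor of $j$. Labels on a path are distinct, so $Z$ depends on the block $x_{(j)}$ only through $\delta_j$. By monotonicity, $\langle\nabla Z,e\rangle\le0$. Thus
$$
\|\nabla V_j\|^2\ge\omega^2+4\kappa^2=(2-\omega)^2\ge1,
$$
which proves the claim.

Outside $\mathcal C_S$, the gradient of $V_S$ equals that of its left child. The claim applies to that child with $i=S$. ∎

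### C.3 Query Complexity

Let $F_j$ be built like $F$, except that at every node $i\ge j$ the rule (3) is replaced by $V_i=U$. This discards every leaf pointing to a node beyond $j$. Consequently:

- $F_j$ is determined by $z_1,\dots,z_j$;
- $F_j(x)=F(x)$ whenever $x\notin\bigcup_{i\ge j}\mathcal C_i$.

Fix an algorithm with $n\le2^h\bar d/(2000p^2)$ queries, and treat its output as one further proposed pair $(\hat x,\hat x)$.

**A simulated run.** Use the same seed and the same flips as in the true run. Keep an index $j$, initially $1$. When a pair is proposed, increase $j$ for as long as one of its two points lies in $\mathcal C_j$. If $j$ reaches $S+1$, stop and call the run *complete*. Otherwise answer using $F_j$.

Let $\mathcal B$ be the event that, for some $i$, a proposed point lies in $\mathcal C_i$ while the updated index is smaller than $i$. Outside $\mathcal B$, the simulated and true runs agree until the simulation stops. So if the true output lies in $\mathcal C_S$, then either $\mathcal B$ occurs or the simulation is complete.

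**Shortcuts are unlikely.** The points proposed while the updated index is below $i$ are determined by the seed, the flips and $z_1,\dots,z_{i-1}$. They are therefore independent of $z_i$. By (2),
$$
\Pr(\mathcal B)\le2(n+1)S\,e^{-3m/8}\le1/8 .
$$
The last step holds for large $C_0$. Indeed, $\bar d\le8hm$ gives $\log((n+1)S)=O(h+\log(1/p)+\log m)$, while $m\ge C_0(h+\log(1/p))/8$.

**Each level-zero node is expensive.** Let $n_0=\lceil\bar d/(1000p^2)\rceil$. Call a level-zero node $j$ *fast* if the index passes $j$ after fewer than $n_0$ answers given at index $j$.

Condition on the seed, on $z_1,\dots,z_{j-1}$, and on the run up to the moment the index reaches $j$. The center $z_j$ is still uniform. Now answer the next $n_0$ queries using $F_j$, starting with the pending one. This agrees with the simulation until the index leaves $j$. So if $j$ is fast, one of at most $2n_0$ proposed points lies in $\mathcal C_j$.

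For a fixed string of answers, (2) bounds the probability of this by $2n_0e^{-3\bar d/16}$, which is at most $e^{-\bar d/8}$ for large $C_0$. Lemma A.1 gives, again for large $C_0$,
$$
\Pr(j\text{ is fast})\le\frac{4p^2n_0+\log2}{\bar d/8}\le\frac{\bar d/250+2}{\bar d/8}\le\frac1{16}.
$$

Since $n\le2^{h-1}n_0$, at least half of the $2^h$ level-zero nodes are fast in a complete run. By Markov's inequality, this has probability at most $1/8$. Hence $\Pr(\hat x\in\mathcal C_S)\le1/4$, and Lemma C.2 gives item 2 of Proposition 2.3. ∎

### C.4 Proof of Theorem 2.4

Given $G\ge1$, let $h$ be the largest integer with $(2+1/G)^h\le T/(4K^2)$. For $T\ge12K^2$ we have $1\le h\le\log_2T$ and
$$
2^h\ge\frac{T}{12K^2}\Big(1+\frac1{2G}\Big)^{-h}\ge\frac{T^{1-1/G}}{12K^2}.
$$
Proposition 2.3 applies whenever $\bar d\ge C\log^2(T/p)$. Set
$$
f(x)=\frac{4K\varepsilon^2}{L}\,F\Big(\frac{Lx}{2K\varepsilon}\Big).
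$$
This function is $L$-smooth and $2KG\varepsilon$-Lipschitz, and its gap is at most $\Delta$. Any algorithm with at most $2^h\bar d/(2000p^2)$ comparisons has $\mathbb E\|\nabla f(\hat x)\|\ge\frac32\varepsilon$ on average over $F$, and hence for some realization.

For (a), take $\bar d=k$ and $G=\log T$, and regard $f$ as a function of the first $k$ coordinates of $\mathbb R^d$. Its leakage is zero.

For (b), take $\bar d=d$ and $G=\tau/(2K\varepsilon)\ge1$. Then $f$ is $\tau$-Lipschitz, so its leakage is at most $\tau$ for every $P$. ∎

## Appendix D. Convergence Analysis of Mirrored Search

For the analysis, let the iteration continue beyond step $M$. Let $\mu_t$ and $\nu_t$ be the laws of $\theta^t$ and $y^t$, and let $\gamma_t=\mathcal N(0,t\alpha^2I_d)$. We identify these laws with their densities.

The point $\theta^{t+1}$ is one of $\theta^t\pm\alpha s_t$, and each of these has law $\nu_t=\mu_t*\gamma_1$. By a union bound and induction,
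$$
\mu_{t+1}\le2\nu_t\qquad\text{and}\qquad\mu_t\le2^t\gamma_t.\tag{4}
$$
In particular, all entropies below are finite, and (F3) applies to $X=\theta^t$. With its notation, $I_t\ge0$ and
$$
\alpha^2\mathsf J_{\alpha^2}\le\int_0^{\alpha^2}\mathsf J_u\,du\le2I_t.\tag{5}
$$

### Proof of Lemma 3.2

Since $\nabla f$ grows at most linearly, for $u>0$ we have
$$
\frac{d}{du}\mathbb Ef(X_u)=\frac1{2\sqrt u}\,\mathbb E\langle\nabla f(X_u),Ps+Qs\rangle .
$$
The vector $Ps$ is centered and independent of $(X,Qs)$, so
$$
\mathbb E\langle\nabla f(X_u),Ps\rangle=\mathbb E\langle\nabla f(X_u)-\nabla f(X+\sqrt u\,Qs),Ps\rangle\le Lk\sqrt u .
$$
For the inactive part, (F3) gives
$$
\mathbb E\langle\nabla f(X_u),Qs\rangle=\mathbb E\big\langle Q\nabla f(X_u),\mathbb E[s\mid X_u]\big\rangle\le\tau\sqrt{u\,\mathsf J_u}.
$$
The derivative is thus at most $\frac12(Lk+\tau\sqrt{\mathsf J_u})$. By Cauchy–Schwarz and (5), $\int_0^{\alpha^2}\sqrt{\mathsf J_u}\,du\le\alpha\sqrt{2I_t}$. Integrating over $[0,\alpha^2]$ proves the lemma. ∎

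### Proof of Lemma 3.3

When $O_t\ne0$, the correct answer is $-\operatorname{sign}O_t$. The number of correct answers dominates a binomial variable with parameters $N$ and $\frac12+p$. By Hoeffding's inequality, the majority errs with conditional probability at most $e^{-2Np^2}<1/6$. Hence
$$
\mathbb E[\sigma_tO_t]\le-\tfrac23\,\mathbb E|O_t|.\tag{6}
$$

Condition on $\theta=\theta^t$. Write $a=Ps_t$ and $b=Qs_t$, which are independent, and let $g(b)=P\nabla f(\theta+\alpha b)$. Expanding $f$ at $\theta\pm\alpha b$ in the active directions only gives
$$
O_t=\tfrac12\big(f(\theta+\alpha b)-f(\theta-\alpha b)\big)+\tfrac\alpha2\langle g(b)+g(-b),a\rangle+e,\qquad|e|\le\tfrac12L\alpha^2\|a\|^2 .
$$
Given $b$, the first term is constant and the second is a centered Gaussian. Adding a constant to a centered Gaussian cannot reduce its mean absolute value. Applying Jensen's inequality in $b$, we obtain
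$$
\mathbb E|O_t|\ge\alpha\sqrt{2/\pi}\,\|\mathbb Eg(b)\|-\tfrac12Lk\alpha^2.\tag{7}
$$

In an orthonormal basis of the range of $P$, each of the $k$ coordinates of $g$ is $\alpha L$-Lipschitz. So (F2) gives $\mathbb E\|g(b)-\mathbb Eg(b)\|\le\alpha L\sqrt k$. Smoothness gives $\mathbb E\|P\nabla f(y^t)-g(b)\|\le\alpha L\sqrt k$. With the leakage bound,
$$
\|\mathbb Eg(b)\|\ge\mathbb E\|\nabla f(y^t)\|-\tau-2\alpha L\sqrt k.\tag{8}
$$
Combine (7) and (8), using $\frac23\sqrt{2/\pi}\ge\frac12$ and $\sqrt k\le k$. Averaging over $\theta^t$ and applying (6) proves the lemma. ∎

### Proof of Lemma 3.4

Write $\mathsf H_t=\mathsf H(\theta^t)$.

**Entropy lost in one vote.** Let $\phi=-\log\nu_t$. Since $\nu_t$ is a Gaussian convolution, $\phi$ is smooth, bounded below, and of at most quadratic growth. Put $\phi_\pm=\phi(\theta^t\pm\alpha s_t)$. By (4),
$$
\mathsf H_{t+1}+\log2\ge\mathbb E\phi(\theta^{t+1})\ge\mathbb E\min\{\phi_+,\phi_-\}=\mathsf H(y^t)-\tfrac12\mathbb E|\phi_+-\phi_-| .
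$$
Given $\theta^t$, the variable $\frac12(\phi_+-\phi_-)$ is the odd part of $\phi_+$ as a function of $s_t$. Its conditional second moment is therefore at most the conditional variance of $\phi_+$. By (F2) and (5),
$$
\tfrac12\mathbb E|\phi_+-\phi_-|\le\sqrt{\alpha^2\mathsf J_{\alpha^2}}\le\sqrt{2I_t}\le I_t/2+1 .
$$
Since $\mathsf H(y^t)=\mathsf H_t+I_t$, it follows that
$$
I_t/2\le\mathsf H_{t+1}-\mathsf H_t+1+\log2.\tag{9}
$$

**Total entropy.** Jensen's inequality and (4) give
$$
\frac{\mathbb E\|\theta^t\|^2}{4t\alpha^2}\le\log\mathbb E\exp\Big(\frac{\|\theta^t\|^2}{4t\alpha^2}\Big)\le(t+d/2)\log2.\tag{10}
$$
As $\mathbb E\|y^t\|^2=\mathbb E\|\theta^t\|^2+\alpha^2d$, this proves the bound on $\mathbb E\|\hat x\|^2$.

Next, $-\log\sup\mu_t\le\mathsf H_t\le\mathbb E[-\log\gamma_t(\theta^t)]$. By (4) and (10),
$$
-t\log2\le\mathsf H_t-\tfrac d2\log(2\pi t\alpha^2)\le(2t+d)\log2 .
$$
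Hence $\mathsf H_{2t}-\mathsf H_t\le(\frac32d+5t)\log2$.

**Summation.** Telescoping (9) yields $\sum_{i=t}^{2t-1}I_i/2\le1.04\,d+5.2\,t$. By Cauchy–Schwarz,
$$
\sum_{i=t}^{2t-1}\sqrt{I_i/2}\le1.1\sqrt{td}+2.5\,t .
$$
Sum over the powers of two $t\le M$. These satisfy $\sum\sqrt t\le3.5\sqrt M$ and $\sum t\le2M$, which gives the first claim. ∎

### Proof of Theorem 3.5

The comparison count follows from $N\le1/p^2+2\le2/p^2$. By (1) and Lemmas 3.2 and 3.3,
$$
\frac\alpha2\,\mathbb E\|\nabla f(y^t)\|\le\mathbb E[f(\theta^t)-f(\theta^{t+1})]+2Lk\alpha^2+\tau\alpha\Big(\frac12+\sqrt{I_t/2}\Big).
$$
For the initial point, $f(\theta^1)\le f(P\theta^1)+\tau\|Q\theta^1\|$, so
$$
\mathbb Ef(\theta^1)\le f(0)+\tfrac12Lk\alpha^2+\tau\alpha\sqrt d .
$$
Summing over $t\le M$ and applying Lemma 3.4 gives
$$
\frac\alpha2\sum_{t=1}^M\mathbb E\|\nabla f(y^t)\|\le\Delta+\frac52Lk\alpha^2M+\tau\alpha\Big(5\sqrt{Md}+\frac{11}2M\Big).
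$$
Dividing by $\alpha M/2$ completes the proof. ∎
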